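\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Lf}{\mathsf{L}_{\mathrm f}}
\newcommand{\Lp}{\mathsf{L}_{\mathrm p}}
\newcommand{\Lfp}{\mathsf{L}_{\mathrm{fp}}}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{proof-of-claim}{\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}

\title{Budget-Constrained Coalition Strategies\\ in Finite and Perpetual Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzone and Naumov axiomatized the ability of a coalition to maintain a condition on a discounted budget. Their completeness theorem relies on games that are infinite and can terminate, and it fails if either feature is removed. For the language with finite coalitions, this paper gives sound and weakly complete systems for finite games, for perpetual (non-terminating) games, and for games that are both. Each system works for perfect recall and for memoryless strategies. The paper also determines the complexity of the original logic and of the three new ones, for rational budgets written in binary. With a fixed finite set of agents they are PSPACE-complete, except that the logic of perpetual games is EXPTIME-complete from four agents on. With infinitely many agents all four are EXPTIME-complete.
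\end{abstract}

\section{Introduction}\label{intro}

Logics of strategic ability, such as coalition logic~\cite{pauly} and ATL~\cite{ahk}, have completely axiomatized versions in which coalitions act under undiscounted resource bounds~\cite{rbcl,rbatl}. Bozzone and Naumov~\cite{bn} brought discounting into this line of work. Their formula $[C]_x\phi$ says that coalition $C$ can keep $\phi$ true while each member $a$ pays at most $x(a)$, where a payment at time $n$ is weighted by $\gamma^n$ for a fixed $\gamma\in(0,1)$. They proved that four axioms are strongly complete for perfect recall strategies. To our knowledge, this is the only completeness theorem for their language, and decidability has not been addressed. Later work on discounted strategic reasoning studies model checking~\cite{mmp}, and recent complete logics with cost-indexed modalities concern evidence~\cite{mmps} and programs~\cite{mp}.

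The canonical game of~\cite{bn} has uncountably many states. It also has a terminal state, which allows it to charge an agent and then stop; the authors point out that their proof depends on this. The games commonly used in verification, by contrast, are finite and run forever. In this paper we find the logic of such games, and the logic of each of the two restrictions taken alone.

As an example, consider a state where $p$ holds and agent $a$ has two options. She can pay $2$ and end the game, or she can pay nothing and let $p$ become false. This state satisfies
\begin{equation}\label{ex1}
[a]_2(p\wedge\neg[a]_1p).
\end{equation}
No state of a \emph{perpetual} game, one that cannot end, satisfies this formula. Indeed, a witnessing strategy maintains $p$, so by $\neg[a]_1p$ it spends more than $1$ on some play. After that play it keeps maintaining $p$ with less than $1$ left. All budgets are in time-zero money, so $[a]_1p$ has become true, which the strategy was supposed to prevent. Thus, perpetual games obey additional laws, and these involve subtracting budgets. Finite games obey additional laws for another reason: their costs are bounded, so discounting eventually makes all positive budgets equally good.

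The table summarizes our results. Here $\Lo$ is the system of~\cite{bn}, the other three axioms are given in Section~\ref{axioms}, and $\mathcal A$ is the set of agents. Coalitions are finite, which is no restriction when $\mathcal A$ is finite. The last three columns give the class for which validity is complete when budgets are rationals in binary.

\begin{center}
\begin{tabular}{lllll}
\hline
Games & System & $1\le|\mathcal A|\le3$ & $4\le|\mathcal A|<\infty$ & $\mathcal A$ infinite\\
\hline
all & $\Lo$ & PSPACE & PSPACE & EXPTIME\\
finite & $\Lo$ + Horizon & PSPACE & PSPACE & EXPTIME\\
perpetual & $\Lo$ + Accounting & PSPACE & EXPTIME & EXPTIME\\
finite perpetual & $\Lo$ + Horizon + Limit & PSPACE & PSPACE & EXPTIME\\
\hline
\end{tabular}
\end{center}

Only the completeness of $\Lo$ for perfect recall was known. We prove all four completeness results for memoryless strategies as well. For the two finite classes, countermodels have at most exponentially many states. For formulae that do not mention the coalition of all agents, countermodels can be made deterministic. The three new systems are weakly complete. No system with finite proofs is sound and strongly complete for these classes (assuming, for perpetual games, at least two agents).

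\section{Outline}

Sections~\ref{games}--\ref{semantics} recall the games, language, and semantics of~\cite{bn}. Section~\ref{assumptions} separates the four classes of games and discusses compactness. Section~\ref{axioms} presents the axioms. Section~\ref{completeness} proves completeness, and Section~\ref{complexity} classifies complexity. Section~\ref{conclusion} concludes. The appendix contains the proofs of soundness, of the auxiliary lemmas, and of the complexity bounds.

\section{Game Definition}\label{games}

Fix a discount factor $\gamma\in(0,1)$, a countably infinite set of propositional variables, and a nonempty set of agents $\mathcal A$. A \emph{coalition} is a finite subset of $\mathcal A$.

\begin{definition}\label{game}
A game $(W,t,\Delta,\epsilon,M,\pi)$ consists of a set of states $W$, a terminal state $t\notin W$, a set of actions $\Delta$ containing $\epsilon$, a valuation $\pi$ of the variables by subsets of $W$, and a mechanism $M\subseteq W\times\Delta^{\mathcal A}\times[0,\infty)^{\mathcal A}\times(W\cup\{t\})$ such that
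\begin{enumerate}
\item if $(w,\delta,u,w')\in M$ and $\delta(a)=\epsilon$, then $u(a)=0$,
\item for all $w\in W$ and $\delta\in\Delta^{\mathcal A}$ there is a pair $(u,w')$ with $(w,\delta,u,w')\in M$.
\end{enumerate}
\end{definition}

A game is \emph{finite} if $W$, $\Delta$, and the set of cost functions $u$ occurring in $M$ are finite. It is \emph{perpetual} if no tuple of $M$ ends in $t$. It is \emph{deterministic} if the pair in item~2 is always unique. A \emph{sink} is a state all of whose transitions are loops of cost zero.

A \emph{play} of length $k\ge0$ from $w_0$ is a sequence $\rho=w_0,\delta_0,u_0,w_1,\dots,w_k$ with $(w_i,\delta_i,u_i,w_{i+1})\in M$ for all $i<k$. Its cost when started at time $n$ is
$$c_n(\rho)=\sum_{i<k}\gamma^{n+i}u_i.$$

\section{Syntax}

The language $\Phi$ is given by
$$\phi::=p\mid\neg\phi\mid\phi\to\phi\mid[C]_x\phi,$$
where $C$ is a coalition and $x:C\to[0,\infty)$ is a \emph{budget}. We call the values $x(a)$ \emph{amounts}. Other Boolean connectives are abbreviations, and $\bot$ is $\neg(p\to p)$. We write $\Box$ for the modality of the empty coalition and $\Diamond$ for $\neg\Box\neg$. A \emph{box formula} is one of the form $\Box\psi$. A finite set of formulae used as a formula stands for its conjunction. Notation $x\le_Cy$ means that $x(a)\le y(a)$ for all $a\in C$. Function $e_a$ is $1$ at $a$ and $0$ elsewhere.

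\begin{definition}
Budget $x^\circ$ is obtained from $x$ by changing every positive amount to $1$. Formula $\phi^\circ$ is obtained from $\phi$ by changing every budget $x$, at any depth, to $x^\circ$.
\end{definition}

\begin{definition}
A \emph{bundle} is a set $F$ of formulae of the form $[D]_y\psi$ in which distinct members have disjoint coalitions. By $D_F$ and $y_F$ we denote the unions of their coalitions and of their budgets. For $r:D_F\to[0,\infty)$, the bundle $F[r]$ is $\{[D]_{r|_D}\psi\mid[D]_y\psi\in F\}$.
\end{definition}

Informally, a bundle is a set of abilities that can be exercised together. It may contain any number of box formulae.

\section{Semantics}\label{semantics}

A \emph{perfect recall strategy} of $C$ assigns an action to each member of $C$ and each play. It is \emph{memoryless} if each member's action depends only on the last state of the play. A play \emph{satisfies} a strategy if, at each step, the members of $C$ take the actions assigned to the preceding part of the play. A \emph{position} is a pair $(w,n)\in W\times\mathbb N$.

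\begin{definition}\label{sat}
Let $w,n\Vdash p$ if $w\in\pi(p)$, and interpret Boolean connectives as usual. Let $w,n\Vdash[C]_x\phi$ if $C$ has a strategy such that, for each play $\rho=w_0,\dots,w_k$ from $w$ that satisfies it,
\begin{enumerate}
\item $c_n(\rho)\le_Cx$, and
\item if $w_k\ne t$, then $w_k,n+k\Vdash\phi$.
\end{enumerate}
We write $w\Vdash\phi$ for $w,0\Vdash\phi$. A formula is valid in a class of games if it holds at all states of these games.
\end{definition}

In~\cite{bn}, time is recorded by dividing all budgets in a formula by $\gamma^n$. By induction on $\phi$, our $w,n\Vdash\phi$ is their $w\Vdash\phi/\gamma^n$. Hence the relation $w\Vdash\phi$ is the same as theirs.

The \emph{memoryless semantics} allows only memoryless strategies in Definition~\ref{sat}. The two semantics can disagree in a given game~\cite{bn}. Nevertheless, every statement and proof below applies to both.

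Position $(w',n+k)$ is \emph{reachable} from $(w,n)$ if a play of length $k$ leads from $w$ to $w'$. Thus, $\Box\phi$ says that $\phi$ holds at all reachable positions. If all members of a finite bundle $F$ hold at a position, then the union of their witnessing strategies is a strategy of $D_F$. We call it the \emph{joint strategy}.

\begin{lemma}\label{continuation}
Let a finite bundle $F$ hold at $(w,n)$, and let $\rho=w_0,\dots,w_k$ be a play from $w$ that satisfies the joint strategy. Then $c_n(\rho)\le_{D_F}y_F$. If $w_k\ne t$, then $w_k,n+k\Vdash F[r]$ for every $r$ with $y_F-c_n(\rho)\le_{D_F}r$.
\end{lemma}
\begin{proof}
The first part is immediate. For the second, let $s$ witness $[D]_y\psi\in F$. After a play $\rho'$ from $w_k$, let $D$ act as $s$ does after the concatenation $\rho\rho'$. (If $s$ is memoryless, this is $s$ itself.) If $\rho'$ satisfies the new strategy, then $\rho\rho'$ satisfies $s$. Hence $c_{n+k}(\rho')=c_n(\rho\rho')-c_n(\rho)\le_Dr$, and $\psi$ holds at the end of $\rho'$ unless it ends in $t$.
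\end{proof}

\begin{lemma}\label{late}
For each finite game and each formula $\phi$ there is $N$ such that $w,n\Vdash\phi\leftrightarrow\phi^\circ$ for all $w$ and all $n\ge N$.
\end{lemma}
\begin{proof}
Let $K$ bound the one-step costs of the agents in $\phi$. Choose $N$ so that $\gamma^NK/(1-\gamma)$ is below $1$ and below every positive amount in $\phi$. For $n\ge N$ and each modality $[C]_x$ in $\phi$, conditions $c_n(\rho)\le_Cx$ and $c_n(\rho)\le_Cx^\circ$ are equivalent. Now use induction on subformulae.
\end{proof}

\section{Finiteness and Termination Assumptions}\label{assumptions}

Formula~(\ref{ex1}) is satisfiable in a finite game but in no perpetual one. For the opposite separation, let $\theta$ be $[a]_2p\wedge\neg[a]_1p$ and consider
\begin{equation}\label{ex2}
\theta\wedge\Box\big(\theta\to\Diamond(\theta\wedge q)\wedge\Diamond(\theta\wedge\neg q)\big).
\end{equation}
This formula makes $\theta$ true at arbitrarily late times. Since $\theta^\circ$ is a contradiction, Lemma~\ref{late} shows that no finite game satisfies it.

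Now take states $v_0,v_1,\dots$, with $p$ true in all of them and $q$ true in the even ones. From $v_n$ the game may always go to $v_{n+1}$ for free. If $a$ plays $\epsilon$, it may also go for free to a sink where $p$ is false. If she plays the only other action, it may also go to a sink where $p$ is true, at cost $2\gamma^{-n}$ to her. This game is perpetual, and $v_0$ satisfies~(\ref{ex2}). Therefore, the logics of finite and of perpetual games are incomparable, and the four logics in our table are distinct.

The next lemma, proved in the appendix, explains why the new systems can only be weakly complete.

\begin{lemma}\label{noncompact}
Over finite games, and over finite perpetual games, some unsatisfiable set of formulae has all of its finite subsets satisfiable. The same is true over perpetual games if $|\mathcal A|\ge2$.
\end{lemma}

\section{Axioms}\label{axioms}

System $\Lo$ of~\cite{bn} has the propositional tautologies, the Modus Ponens rule, the Necessitation rule (from $\phi$ infer $[C]_x\phi$), and the following axioms:
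\begin{enumerate}
\item Reflexivity: $[C]_x\phi\to\phi$,
\item Cooperation: $[C]_x(\phi\to\psi)\to([D]_y\phi\to[C\cup D]_{x\cup y}\psi)$, where $C\cap D=\varnothing$,
\item Monotonicity: $[C]_x\phi\to[C]_y\phi$, where $x\le_Cy$,
\item Transitivity: $[C]_x\phi\to[C]_x[C]_x\phi$.
\end{enumerate}
We introduce three more:
\begin{enumerate}\setcounter{enumi}{4}
\item Horizon: $\Box\phi^\circ\to\big(\Box(\Box(\phi\to\Box\phi)\to\phi)\to\phi\big)$,
\item Limit: $[C]_x\phi\to\Diamond\phi^\circ$,
\item Accounting: for a finite bundle $F$ and a budget $x\le_{D_F}y_F$,
$$\Big(F\wedge\bigwedge_{a\in D_F:\;x(a)<y_F(a)}\Box\neg F[y_F-x(a)e_a]\Big)\to[D_F]_xF.$$
\end{enumerate}
System $\Lf$ is $\Lo$ with Horizon, system $\Lp$ is $\Lo$ with Accounting, and system $\Lfp$ is $\Lo$ with Horizon and Limit. The \emph{classes} of $\Lo$, $\Lf$, $\Lp$, and $\Lfp$ are, respectively, all games, finite games, perpetual games, and finite perpetual games.

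The conclusion of the Horizon axiom is the Grzegorczyk formula~\cite{grz}, a form of backward induction. Finite games have cycles, so that formula alone is not valid in them. The premise $\Box\phi^\circ$ makes $\phi$ true at all late times and thus provides a base for the induction. The Limit axiom says that a condition maintained forever is still true when the sizes of positive budgets have ceased to matter. The Accounting axiom says that an agent never spends more than $x(a)$ if the rest of her budget could nowhere sustain the bundle. None of the axioms mentions $\gamma$.

\begin{theorem}\label{soundness}
Under either semantics, each theorem of each of the four systems holds at every position of every game in the class of that system.
\end{theorem}

Below, $\vdash$ refers to the system under discussion. We write $X\vdash\phi$ if $\phi$ follows from $X$ and the theorems by Modus Ponens alone. The proofs of Theorem~\ref{soundness} and of the following lemmas, which hold for all four systems, are in the appendix. The lemmas repackage an argument from~\cite{bn}.

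\begin{lemma}\label{lift}
Let $F$ be a finite bundle with $D_F\subseteq C$ and $y_F\le_{D_F}x$. If $\vdash F\to\phi$, then $\vdash F\to[C]_x\phi$.
\end{lemma}

\begin{lemma}\label{witness}
Let $\Gamma$ be a maximal consistent set, $[C]_x\phi\notin\Gamma$, and let $F\subseteq\Gamma$ be a bundle with $D_F\subseteq C$ and $y_F\le_{D_F}x$. Then some maximal consistent set contains $\neg\phi$, all of $F$, and all box formulae of $\Gamma$.
\end{lemma}

\section{Completeness}\label{completeness}

We first give a general way to build games. We then apply it to finite games, where the difficulty is to meet all quantitative requirements within a bounded time, and to perpetual games, where the difficulty is to continue after a payment. From~\cite{bn} we take the use of formulae as actions and the idea of defeating a coalition by charging a member who offers too much.

\subsection{Types and Blueprints}

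Fix a set $\Sigma\subseteq\Phi$ closed under subformulae. It is finite unless stated otherwise. A \emph{type} is a set $\tau\subseteq\Sigma$ such that, for formulae in $\Sigma$: $\neg\psi\in\tau$ iff $\psi\notin\tau$; $\psi\to\chi\in\tau$ iff $\psi\notin\tau$ or $\chi\in\tau$; and $[C]_x\psi\in\tau$ implies $\psi\in\tau$. For each maximal consistent set $\Gamma$, the set $\Gamma\cap\Sigma$ is a type. Such types are called \emph{consistent}. A \emph{bundle of $\tau$} is a bundle $F\subseteq\tau$ that contains all box formulae of $\tau$.

\begin{definition}
A \emph{challenge} of a type $\tau$ is a pair $(F,[C]_x\phi)$ such that $F$ is a bundle of $\tau$, $[C]_x\phi\in\Sigma\setminus\tau$, $\phi\in\tau$, and $D_F\subseteq C$. It is \emph{modest} if $y_F\le_{D_F}x$, and \emph{weakly modest} if $y_F^\circ\le_{D_F}x^\circ$.
\end{definition}

A challenge is an attempt to obtain the ability $[C]_x\phi$, which $\tau$ denies, by exercising $F$. Modest challenges are weakly modest. A \emph{request} is a pair $(F,\phi)$, where $F\subseteq\Sigma$ is a bundle and $\phi\in\Sigma\cup\{\bot\}$. A type $\tau'$ \emph{answers} it if $F\subseteq\tau'$ and $\phi\notin\tau'$. Note that no type contains $\bot$. The request of a challenge $(F,[C]_x\phi)$ is $(F,\phi)$, and to answer a challenge means to answer its request.

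\begin{definition}\label{blueprint}
A \emph{blueprint} consists of a set $W$, a type $\ell(w)$ for each $w\in W$, a set $P\subseteq W\times\mathbb N$, and, for each $w$ and each bundle $F$ of $\ell(w)$, a nonempty set of \emph{$F$-moves} from $w$. An $F$-move is a pair $(u,w')$ such that the cost function $u$ vanishes outside $D_F$, and either $w'=t$ or $F\subseteq\ell(w')$. For each $(w,n)\in P$ we require:
\begin{enumerate}
\item each move from $w$ leads to $t$ or to a state $w'$ with $(w',n+1)\in P$;
\item if $\alpha=[C]_x\phi\in\ell(w)$, then $\sum_{i<k}\gamma^{n+i}u_i\le_Cx$ for the costs $u_0,\dots,u_{k-1}$ of any sequence of consecutive moves from $w$ whose bundles all contain $\alpha$;
\item for each challenge $(F,[C]_x\phi)$ of $\ell(w)$ there is an $F$-move $(u,w')$ from $w$ such that either $\gamma^nu\not\le_Cx$, or $w'\ne t$ and $\phi\notin\ell(w')$.
\end{enumerate}
\end{definition}

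The \emph{game of a blueprint} has states $W$, actions $\Sigma\cup\{\epsilon\}$ with $\epsilon\notin\Phi$, and valuation $\pi(p)=\{w\mid p\in\ell(w)\}$. Let $F(w,\delta)$ be the set of all $\alpha=[D]_y\psi\in\ell(w)$ such that $\delta(a)=\alpha$ for every $a\in D$. This is a bundle of $\ell(w)$. Put $(w,\delta,u,w')\in M$ iff $(u,w')$ is an $F(w,\delta)$-move from $w$. An agent who plays $\epsilon$ is outside $D_{F(w,\delta)}$ and pays nothing, so Definition~\ref{game} is satisfied.

\begin{lemma}\label{truth}
In the game of a blueprint, $w,n\Vdash\psi$ iff $\psi\in\ell(w)$, for all $(w,n)\in P$ and $\psi\in\Sigma$. This holds for infinite $\Sigma$ too.
\end{lemma}
\begin{proof}
We use induction on $\psi$. Only the case $\psi=[C]_x\phi$ needs an argument.

Suppose $\psi\in\ell(w)$. Let all members of $C$ always play $\psi$; this strategy is memoryless. Along any play that satisfies it, $\psi$ belongs to the bundle of each move and to the type of each non-terminal state. These types therefore contain $\phi$. By item~1 of Definition~\ref{blueprint} and the induction hypothesis, $\phi$ holds at the corresponding positions. Item~2 bounds the cost. Hence $w,n\Vdash\psi$.

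Suppose $\psi\notin\ell(w)$. If $\phi\notin\ell(w)$, the play of length zero defeats every strategy. Otherwise, take any strategy of $C$ and extend its first actions to a profile $\delta$ in which everyone else plays $\epsilon$. Then $(F(w,\delta),\psi)$ is a challenge of $\ell(w)$. By item~3 and the induction hypothesis, some play of length one defeats the strategy.
\end{proof}

The next lemma uses the standard device of selecting an outcome by a modular sum; see, for example,~\cite{gvd}.

\begin{lemma}\label{determinize}
Suppose that $\mathcal A$ is not a coalition occurring in $\Sigma$, and that all sets of $F$-moves of a blueprint have at most $m$ elements. Then Lemma~\ref{truth} also holds for a deterministic game with the same states, the same moves, and finitely many actions.
\end{lemma}
\begin{proof}
Choose a finite set $B$ of agents that is contained in no coalition of $\Sigma$. Index each set of $F$-moves by $\mathbb Z_m$, allowing repetitions. Use actions $(\Sigma\cup\{\epsilon\})\times\mathbb Z_m$, with zero-cost action $(\epsilon,0)$. The first components determine $F$ as before, and the sum of the second components over $B$ selects the move. In the proof of Lemma~\ref{truth}, the members of $C$ now play $(\psi,0)$ in the first case. In the second case the other agents use first component $\epsilon$, and an agent in $B\setminus C$ selects the required move.
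\end{proof}

\subsection{Finite Games}

\begin{definition}
A set $S$ of types is \emph{stable} if each weakly modest challenge of a member of $S$ is answered in $S$. A \emph{ladder} consists of a stable set $S$ and sets of types $R_0,R_1,\dots$ such that each modest challenge of a member of $R_n$ is answered in $R_{n+1}\cup S$. It is \emph{finite} if $R_n=\varnothing$ for all large $n$. It is \emph{covered} if each bundle of each member of each $R_n$ is contained in a member of $S$.
\end{definition}

\begin{lemma}\label{ladder game}
Each ladder yields a blueprint with states $S\cup\{(\tau,n)\mid\tau\in R_n\}$ in which $\ell(\tau,0)=\tau$ and $((\tau,0),0)\in P$ for all $\tau\in R_0$. Its game is finite if the ladder is finite, and perpetual if the ladder is covered. If $S=\varnothing$, the blueprint exists for infinite $\Sigma$ too.
\end{lemma}
\begin{proof}
If $S=\varnothing$, let $\lambda=1$. Otherwise choose $\lambda\in(0,1)$ such that $\lambda b>b'$ for all amounts $b>b'$ in $\Sigma$. Put $\ell(\tau,n)=\tau$, and $\ell(\sigma)=\sigma$ for $\sigma\in S$. Let $P$ consist of the positions $((\tau,n),n)$ and of $S\times\mathbb N$. Extend $y_F$ by zero outside $D_F$. The $F$-moves are as follows.
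\begin{enumerate}
\item[(a)] From $(\tau,n)$, at cost zero, to each state $(\tau',n+1)$ or $\sigma\in S$ whose type contains $F$.
\item[(b)] From $(\tau,n)$, at cost $\lambda\gamma^{-n}y_F$, to each $\sigma\in S$ that contains $F$, or to $t$ if there is no such $\sigma$.
\item[(c)] From $\sigma\in S$, at cost $(1-\lambda)(1-\gamma)y_F$, to each $\sigma'\in S$ that contains $F$, including $\sigma$ itself.
\end{enumerate}
Item~1 of Definition~\ref{blueprint} is clear. For item~2, note that $y_F$ agrees with $x$ on $C$ whenever $[C]_x\phi\in F$. A sequence has at most one move of kind (b), whose discounted cost to $C$ is $\lambda x$. The moves of kind (c) contribute at most $(1-\lambda)(1-\gamma)\sum_i\gamma^ix=(1-\lambda)x$.

For item~3, take a challenge $(F,[C]_x\phi)$. At a state $(\tau,n)$, a modest challenge is answered by a move of kind (a). For any other challenge, $y_F(a)>x(a)$ for some $a\in D_F$. Then $\lambda y_F(a)>x(a)$, so a move of kind (b) exceeds the budget. At a state in $S$, a weakly modest challenge is answered by a move of kind (c). For any other challenge, $y_F(a)>0=x(a)$ for some $a\in D_F$, so every move of kind (c) exceeds the budget.

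A finite ladder gives finitely many states and cost functions. A covered ladder gives no move to $t$.
\end{proof}

\begin{lemma}\label{ladder exists}
For $\Lf$ and for $\Lfp$ there is a finite ladder whose set $R_0$ consists of all consistent types and in which at most $2^{|\Sigma|}$ sets $R_n$ are nonempty. For $\Lfp$ this ladder is covered.
\end{lemma}
\begin{proof}
Let $S$ consist of the types $\{\psi\in\Sigma\mid\psi^\circ\in\Gamma\}$, where $\Gamma$ ranges over maximal consistent sets.

\begin{claim}
Set $S$ is stable.
\end{claim}
\begin{proof-of-claim}
Let $(F,[C]_x\phi)$ be a weakly modest challenge of the type obtained from $\Gamma$. Then $\{\alpha^\circ\mid\alpha\in F\}\subseteq\Gamma$ is a bundle with budget $y_F^\circ\le_{D_F}x^\circ$, and $[C]_{x^\circ}\phi^\circ\notin\Gamma$. Lemma~\ref{witness} gives a maximal consistent set containing this bundle and $\neg\phi^\circ$. The member of $S$ obtained from it answers the challenge.
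\end{proof-of-claim}

Let $T_0=\varnothing$, and let $T_{k+1}$ be the set of consistent types all of whose modest challenges are answered in $T_k\cup S$. These sets increase, so $T_m=T_{m+1}$ for some $m\le2^{|\Sigma|}$.

\begin{claim}
Every consistent type belongs to $T_m$.
\end{claim}
\begin{proof-of-claim}
Suppose that the set $U$ of consistent types outside $T_m$ is nonempty. Since $S$ is stable, its consistent members belong to $T_{m+1}$. Hence $U\cap S=\varnothing$.

For a type $\sigma$, let $\hat\sigma$ be the conjunction of its members and of the negations of the members of $\Sigma\setminus\sigma$. For a maximal consistent set $\Gamma$, let
$$V(\Gamma)=\{\sigma\in U\mid\Box\neg\hat\sigma\notin\Gamma\}.$$
Among the sets $\Gamma$ with $\Gamma\cap\Sigma\in U$, choose one with $|V(\Gamma)|$ least. Put $\tau=\Gamma\cap\Sigma$ and $\chi=\neg\hat\tau$. By Reflexivity, $\tau\in V(\Gamma)$.

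Because $\tau\notin S$, no maximal consistent set contains $\hat\tau^\circ$. Thus $\vdash\chi^\circ$. By Necessitation and Horizon,
$$\vdash\Box(\Box(\chi\to\Box\chi)\to\chi)\to\chi.$$
As $\chi\notin\Gamma$, the antecedent is not in $\Gamma$. By Lemma~\ref{witness} with the empty bundle, some maximal consistent set $\Gamma'$ contains $\Box(\chi\to\Box\chi)$, $\neg\chi$, and all box formulae of $\Gamma$. In particular, $\Gamma'\cap\Sigma=\tau$.

Take any modest challenge $(F,[C]_x\phi)$ of $\tau$. Lemma~\ref{witness}, applied to $\Gamma'$, gives a maximal consistent set $\Gamma''$ that contains $F$, $\neg\phi$, and all box formulae of $\Gamma'$. Since $\phi\in\tau$, we have $\Gamma''\cap\Sigma\ne\tau$. Hence $\chi\in\Gamma''$, and so $\Box\chi\in\Gamma''$. It follows that $V(\Gamma'')\subseteq V(\Gamma)\setminus\{\tau\}$. By the choice of $\Gamma$, the type $\Gamma''\cap\Sigma$ is not in $U$. It is therefore an answer in $T_m$. This shows that $\tau\in T_{m+1}=T_m$, a contradiction.
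\end{proof-of-claim}

Put $R_n=T_{m-n}$ for $n\le m$ and $R_n=\varnothing$ for $n>m$. This is the required ladder.

Finally, suppose that Limit is available, and let $F$ be a bundle of a consistent type $\Gamma\cap\Sigma$. By Lemma~\ref{lift}, $[D_F]_{y_F}F\in\Gamma$. Hence $\Diamond F^\circ\in\Gamma$. By Lemma~\ref{witness}, some maximal consistent set contains $F^\circ$. The member of $S$ obtained from it contains $F$.
\end{proof}

\subsection{Perpetual Games}

In a perpetual game, the states have to record how much of each budget remains. A \emph{residue} of a bundle $F\subseteq\Sigma$ is a function $r:D_F\to[0,\infty)$ such that, for each $a\in D_F$,
\begin{enumerate}
\item $y_F(a)-r(a)$ is a possibly empty sum of amounts from $\Sigma$, with repetitions allowed, and
\item $r(a)>0$ if $y_F(a)>0$.
\end{enumerate}
A \emph{task} is a triple $(F,r,\phi)$, where $(F,\phi)$ is a request and $r$ is a residue of $F$. There are finitely many tasks. A type answers a task if it answers its request.

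\begin{definition}\label{reply}
Let $z=(F,r,\phi)$ be a task and let $(G,[C]_x\psi)$ be a challenge of a type that answers $z$. For $a\in D_G$, put $r^G(a)=r(a)$ if $a\in D_{F\cap G}$, and $r^G(a)=y_G(a)$ otherwise. The \emph{replies} from $z$ to this challenge are
\begin{enumerate}
\item the \emph{plain} reply $(G,r^G,\psi)$, and
\item for each $a\in D_G$ with $r^G(a)>x(a)$, the reply $(G,r^G-x(a)e_a,\bot)$, in which $a$ \emph{pays} $x(a)$.
\end{enumerate}
A set $Z$ of tasks is \emph{closed} if each $z\in Z$ is answered by a type $\tau_z$ each of whose challenges has a reply from $z$ in $Z$.
\end{definition}

To exceed the budget $x$, agent $a$ must be charged strictly more than $x(a)$, yet the reply deducts only $x(a)$. The next proof covers the difference by surcharges with a small sum.

\begin{lemma}\label{closed game}
Each closed set $Z$ yields a blueprint with states $Z\times\mathbb N$, types $\ell(z,n)=\tau_z$, and $P=\{((z,n),n)\mid z\in Z,\ n\in\mathbb N\}$. Its game is perpetual.
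\end{lemma}
\begin{proof}
Let $\eta>0$ be at most every positive value of every residue. Let $G$ be a bundle of $\tau_z$. One $G$-move from $(z,n)$ leads to $(z,n+1)$ at cost zero. In addition, each reply $z'\in Z$ from $z$ to a challenge $(G,[C]_x\psi)$ of $\tau_z$ gives a $G$-move to $(z',n+1)$. Its cost is zero if the reply is plain. If $a$ pays, its cost is
$$\gamma^{-n}\big(x(a)+2^{-n-1}\eta\big)e_a.$$
No move leads to $t$, and item~1 of Definition~\ref{blueprint} is clear. Item~3 holds because a plain reply leads to a type without $\psi$, while a paying reply exceeds the budget $x$.

For item~2, fix $\alpha=[D]_y\chi\in\tau_z$ and $a\in D$. Define the \emph{balance} of a task $(F,r,\phi)$ to be $r(a)$ if $\alpha\in F$, and $y(a)$ otherwise. If $\alpha\in G$, then $r^G(a)$ equals this balance. So, along moves whose bundles contain $\alpha$, the balance decreases by exactly the amounts that $a$ pays. If she never pays, her cost is zero. Otherwise the final balance is a positive value of a residue, and her payments total at most $y(a)-\eta$. The surcharges total at most $\sum_n2^{-n-1}\eta=\eta$. Hence her discounted cost is at most $y(a)$.
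\end{proof}

\begin{lemma}\label{closed exists}
The set $Z$ of tasks $(F,r,\phi)$ for which $F[r]\cup\{\neg\phi\}$ is $\Lp$-consistent is closed.
\end{lemma}
\begin{proof}
Given $z=(F,r,\phi)\in Z$, extend $F[r]\cup\{\neg\phi\}$ to a maximal consistent set $\Gamma$. By Monotonicity, $\tau_z=\Gamma\cap\Sigma$ answers $z$. Let $(G,[C]_x\psi)$ be a challenge of $\tau_z$, and put $H=G[r^G]$. Each member of $H$ belongs to $F[r]$ or to $G$, so $H\subseteq\Gamma$.

Suppose that no reply is in $Z$. Then $\vdash H\to\psi$. Also, $\vdash\neg H[r^G-x(a)e_a]$ for each $a\in D_G$ with $x(a)<r^G(a)$. Let $x'$ be the pointwise minimum of $r^G$ and $x$ on $D_G$. Necessitation and the Accounting axiom for $H$ and $x'$ give $[D_G]_{x'}H\in\Gamma$. By Reflexivity, $\vdash[D_G]_{x'}H\to\psi$. Lemma~\ref{lift}, applied to the one-element bundle $\{[D_G]_{x'}H\}$, now gives $[C]_x\psi\in\Gamma$. This contradicts the definition of a challenge.
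\end{proof}

\subsection{Completeness Theorems}

First we extend the theorem of~\cite{bn} to memoryless strategies.

\begin{theorem}\label{strong}
If $X\nvdash\phi$ in $\Lo$, then some state of a game satisfies all of $X$ and falsifies $\phi$ under both semantics.
\end{theorem}
\begin{proof}
Let $\Sigma=\Phi$ and $S=\varnothing$, and let each $R_n$ be the set of all consistent types. This is a ladder by Lemma~\ref{witness}. Some type in $R_0$ contains $X\cup\{\neg\phi\}$. Apply Lemmas~\ref{ladder game} and~\ref{truth}.
\end{proof}

\begin{theorem}\label{main}
Consider any of the systems $\Lo$, $\Lf$, $\Lp$, $\Lfp$, and either the perfect recall or the memoryless semantics. A formula $\phi\in\Phi$ is provable in the system iff it is valid in the class of the system. Moreover, each unprovable $\phi$ has a countermodel in this class such that
\begin{enumerate}
\item for $\Lf$ and $\Lfp$, it has at most $2\cdot4^s$ states, where $s$ is the number of subformulae of $\phi$, and
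\item it is deterministic if $\mathcal A$ is not a coalition occurring in $\phi$.
\end{enumerate}
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{soundness}. Let $\nvdash\phi$, and let $\Sigma$ be the set of subformulae of $\phi$. Some consistent type omits $\phi$. For $\Lo$, use the ladder with $S=\varnothing$ in which each $R_n$ consists of all consistent types. For $\Lf$ and $\Lfp$, use the ladder of Lemma~\ref{ladder exists}. Lemmas~\ref{ladder game} and~\ref{truth} give a countermodel in the right class. In the two finite cases it has at most $(2^s+1)2^s$ states. For $\Lp$, the task $(\varnothing,\varnothing,\phi)$ belongs to the closed set of Lemma~\ref{closed exists}, so Lemmas~\ref{closed game} and~\ref{truth} give a perpetual countermodel. In all these blueprints the number of moves from a state is bounded, so Lemma~\ref{determinize} gives item~2.
\end{proof}

The condition in item~2 cannot be dropped. For finite $\mathcal A$, consider $[\mathcal A]_0\neg\Box p\vee[\mathcal A]_0\neg\Box\neg p$. In a deterministic game, always playing $\epsilon$ produces a single path, and $\Box p$ and $\Box\neg p$ cannot both occur on it. So the formula is valid in deterministic games. It fails at a state from which every action profile may lead to either of two sinks that disagree on $p$.

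\section{Complexity}\label{complexity}

In this section the set $\mathcal A$ is fixed, and amounts in the input are fractions written in binary. If $\mathcal A$ is infinite, the agents in the input are named by numbers. By Theorem~\ref{main}, validity depends neither on $\gamma$ nor on the choice of semantics. The following lemmas are proved in the appendix.

\begin{lemma}\label{upper}
Validity in each of the four classes is in EXPTIME. For finite $\mathcal A$, validity in all games, in finite games, and in finite perpetual games is in PSPACE.
\end{lemma}

\begin{lemma}\label{three}
If $|\mathcal A|\le3$, then validity in perpetual games is in PSPACE.
\end{lemma}

\begin{lemma}\label{lower}
Validity in each of the four classes is PSPACE-hard. It is EXPTIME-hard if $\mathcal A$ is infinite.
\end{lemma}

\begin{lemma}\label{four}
If $|\mathcal A|\ge4$, then validity in perpetual games is EXPTIME-hard.
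\end{lemma}

The reason for the jump at four agents is that, in a perpetual game, a remaining budget acts as a counter. Three counters suffice to simulate countdown games, and a fourth agent preserves the control state during a payment. Together, the lemmas give the full classification.

\begin{theorem}
Let budgets be rational and written in binary. Validity in all games, in finite games, and in finite perpetual games is PSPACE-complete for each finite nonempty $\mathcal A$, and EXPTIME-complete for infinite $\mathcal A$. Validity in perpetual games is PSPACE-complete if $1\le|\mathcal A|\le3$, and EXPTIME-complete if $|\mathcal A|\ge4$.
\end{theorem}

\section{Conclusion}\label{conclusion}

For finite coalitions, we have axiomatized discounted coalition power in finite, perpetual, and finite perpetual games, with and without memory. We have also determined the complexity of these logics and of the original one for every number of agents. We have not axiomatized deterministic games in the presence of the coalition of all agents; that case needs further axioms and remains open.

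\appendix

\section{Soundness}

We prove Theorem~\ref{soundness}. Reflexivity follows by considering the play of length zero, and Monotonicity is immediate. Cooperation is witnessed by the union of the two strategies. Transitivity follows from Lemma~\ref{continuation} with $F=\{[C]_x\phi\}$ and $r=x$. Modus Ponens preserves truth at all positions. So does Necessitation, because a coalition can always play $\epsilon$. It remains to treat the new axioms.

\begin{lemma}
The Horizon axiom holds at every position of a finite game.
\end{lemma}
\begin{proof}
Suppose that $\Box\phi^\circ$ and $\Box(\Box(\phi\to\Box\phi)\to\phi)$ hold at $(w,n)$, but $\phi$ does not. By Lemma~\ref{late}, $\phi$ holds at all sufficiently late reachable positions. So we can choose a reachable position $(w',m)$ at which $\phi$ fails, with $m$ greatest. Every other position reachable from $(w',m)$ has a later time and hence satisfies $\Box\phi$. Thus $w',m\Vdash\Box(\phi\to\Box\phi)$. The second assumption gives $w',m\Vdash\phi$, a contradiction.
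\end{proof}

\begin{lemma}
The Limit axiom holds at every position of a finite perpetual game.
\end{lemma}
\begin{proof}
In a perpetual game, a strategy witnessing $[C]_x\phi$ is satisfied by plays of every length. At the end of a long enough one, $\phi$ holds, and so does $\phi^\circ$ by Lemma~\ref{late}.
\end{proof}

\begin{lemma}
The Accounting axiom holds at every position of a perpetual game.
\end{lemma}
\begin{proof}
Let the premise hold at $(w,n)$, and let $\rho$ be a play from $w$ that satisfies the joint strategy of $F$. Put $c=c_n(\rho)$. By Lemma~\ref{continuation}, $c\le_{D_F}y_F$ and $F$ holds at the end of $\rho$. Suppose $c(a)>x(a)$ for some $a\in D_F$. Then $x(a)<y_F(a)$ and $y_F-c\le_{D_F}y_F-x(a)e_a$. By the same lemma, $F[y_F-x(a)e_a]$ holds at the end of $\rho$, contrary to the premise. Hence the joint strategy witnesses $[D_F]_xF$.
\end{proof}

\section{Auxiliary Lemmas}

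\paragraph{Proof of Lemma~\ref{noncompact}.}
For the finite classes, take the formulae $\Diamond([a]_{k+1}p\wedge\neg[a]_kp)$ for $k\ge1$. In a finite game the discounted costs of $a$ are bounded, so these formulae fail for large $k$. To satisfy finitely many of them, let an initial state lead, nondeterministically and for free, to finitely many states $v_k$ where $p$ holds. At $v_k$, agent $a$ either pays $(k+1)/\gamma$ and reaches a sink with $p$, or plays $\epsilon$ and reaches a sink without $p$. This game is finite and perpetual.

For perpetual games, take
$$\{[a]_2p,\ [b]_0q,\ \neg[a,b]_{1,0}(p\wedge q)\}\cup\{\Box(q\to\neg[a]_rp)\mid0\le r<1\}.$$
The joint strategy for the first two formulae maintains $p\wedge q$. By the third, it charges $a$ some $c\in(1,2]$ on some play. By Lemma~\ref{continuation}, that play ends at a position satisfying $q\wedge[a]_{2-c}p$. So the set is unsatisfiable.

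Given a finite subset, choose $\beta\in(0,1)$ above all its values of $r$. Take states $v_0,v_1,\dots$ satisfying $p\wedge q$, a sink $s_p$ satisfying only $p$, and a sink $s_q$ satisfying only $q$. The actions are $\epsilon$ and $1$. At $v_0$, agent $a$ either plays $\epsilon$ and reaches $s_q$, or pays $2-\beta$ and reaches $v_1$. At $v_n$ with $n\ge1$, the game goes to $v_{n+1}$ for free if $b$ plays $1$. Otherwise $a$ either plays $\epsilon$ and reaches $s_q$, or pays $\beta\gamma^{-n}$ and reaches $s_p$. Always playing $1$ witnesses $[a]_2p$ and $[b]_0q$ at $v_0$. The third formula holds because $2-\beta>1$. For $r<\beta$, formula $[a]_rp$ fails at $s_q$ and at each $(v_n,n)$. So $v_0$ satisfies the subset.\hfill$\boxtimes$

\paragraph{Proof of Lemma~\ref{lift}.}
Let $F=\{\alpha_1,\dots,\alpha_m\}$ with $\alpha_i=[D_i]_{y_i}\psi_i$, and let $x'$ be the restriction of $x$ to $C\setminus D_F$. By Necessitation,
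$$\vdash[C\setminus D_F]_{x'}(\alpha_1\to(\cdots\to(\alpha_m\to\phi))).$$
By Transitivity, $\vdash\alpha_i\to[D_i]_{y_i}\alpha_i$. Applying Cooperation $m$ times gives $\vdash F\to[C]_{x'\cup y_F}\phi$. Monotonicity finishes the proof.\hfill$\boxtimes$

\paragraph{Proof of Lemma~\ref{witness}.}
Adding the box formulae of $\Gamma$ to $F$ gives a bundle with the same coalition and budget. If it were inconsistent with $\neg\phi$, then $\vdash F'\to\phi$ for one of its finite subsets $F'$. Lemma~\ref{lift} would then give $[C]_x\phi\in\Gamma$. So the union is consistent and has a maximal consistent extension.\hfill$\boxtimes$

\section{Upper Bounds}

Let $\Sigma$ be the set of subformulae of the input $\phi_0$. By the proof of Theorem~\ref{main}, $\phi_0$ has a perpetual countermodel iff the task $z_0=(\varnothing,\varnothing,\phi_0)$ belongs to a closed set. It has an arbitrary, finite, or finite perpetual countermodel iff the request $(\varnothing,\phi_0)$ is answered in the set $R_0$ of an arbitrary, finite, or finite covered ladder, respectively.

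The \emph{box part} of a request or task is the set of box formulae in its bundle. We use two observations.
\begin{enumerate}
\item[(O1)] If $\tau$ answers a request, then the box part of the request is included in the bundle of every challenge of $\tau$.
\item[(O2)] For finite $\mathcal A$, at most $E=(|\Sigma|+1)^{|\mathcal A|+1}$ requests have a given box part. This is because each agent belongs to the coalition of at most one member of a bundle.
\end{enumerate}

\paragraph{Proof of Lemma~\ref{upper}.}
We use elimination in the style of Pratt~\cite{pratt}. For a set $X$ of requests, let $f(X)$ be the set of requests answered by a type all of whose weakly modest challenges have requests in $X$. Write $\nu$ and $\mu$ for greatest and least fixed points. If $X$ is the set of requests answered in a stable set, then $X\subseteq f(X)$, so $X\subseteq\nu f$. Conversely, the types that witness membership in $f(\nu f)$ form a stable set $S^*$ that answers all of $\nu f$.

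Let $g(X)$ be the set of requests answered by a type all of whose modest challenges have requests in $X\cup\nu f$. Define $g'$ in the same way, but allow only types $\tau$ such that $(F,\bot)\in\nu f$ for each bundle $F$ of $\tau$.

Given a ladder, let $X_n$ be the set of requests answered in $R_n$. Then $X_n\subseteq g(X_{n+1})$, and $X_n\subseteq g'(X_{n+1})$ if the ladder is covered. Hence $X_0$ is included in $\nu g$, $\mu g$, or $\mu g'$ when the ladder is arbitrary, finite, or finite and covered. Conversely, take $S=S^*$. Letting each $R_n$ consist of the types witnessing $g(\nu g)$ gives a ladder with $X_0=\nu g$. Listing the types witnessing the stages of $\mu g$, or of $\mu g'$, in reverse order gives a finite, or finite covered, ladder with $X_0$ equal to that fixed point. So the three problems reduce to membership in $\nu g$, $\mu g$, and $\mu g'$. There are exponentially many types, requests, and challenges, so these sets can be computed in exponential time.

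All values of residues are multiples of $1/d$, where $d$ is the product of the denominators in $\phi_0$, and are bounded by the largest amount. Thus there are exponentially many tasks, and they can be listed in exponential time. Repeatedly deleting tasks that violate Definition~\ref{reply} computes the largest closed set in exponential time.

Now let $\mathcal A$ be finite. Iterate one of $f,g,g'$ from the empty or the full set. By (O1), the status of a request at the next stage depends only on requests with the same or a larger box part. Suppose that the requests with box parts strictly larger than $B$ have stopped changing. The requests with box part $B$ then evolve monotonically under a fixed map, so by (O2) they stop changing within $E$ more stages. Hence the iteration converges within $(|\Sigma|+1)E$ stages, a polynomial number. Membership in stage $k$ is decided by a recursion of depth $k$ that enumerates types and challenges, with polynomial space per level. For $g$ and $g'$ the recursion also calls the procedure for $\nu f$. The total space is polynomial.\hfill$\boxtimes$

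\paragraph{Proof of Lemma~\ref{three}.}
Order tasks with the same request pointwise by their residues. Suppose $z\le z'$. For each reply from $z$, the reply of the same kind (plain, or with the same payer) from $z'$ exists and is at least as large. Consequently:
\begin{itemize}
\item[($*$)] If each task in a set $Y$ is answered by a type each of whose challenges has a reply at least as large as some member of $Y$, then the upward closure of $Y$ is closed.
\end{itemize}
In particular, the largest closed set $Z$ is upward closed.

Consider the following contest, which starts at $z_0$. In each round, Builder picks a type that answers the current task, and Spoiler picks a challenge of this type. Builder then picks a reply and may \emph{lower} it to any smaller task. The result becomes the current task. A player who cannot move loses. Builder wins as soon as a current task repeats, and she loses if $N$ rounds pass without a repetition.

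If Builder has a winning strategy, the tasks occurring under it satisfy the premise of ($*$), so $z_0\in Z$. We show that, for a suitable polynomial $N$, she wins whenever $z_0\in Z$. This suffices, because alternating polynomial time equals PSPACE~\cite{cks}. (Builder certifies that a function is a residue by giving, in binary, the multiplicities of the subtracted amounts.)

Builder will keep the current task in $Z$. Call a maximal run of consecutive tasks with the same bundle a \emph{phase}. She will lower only the first task of a phase. A payment is counted in the phase of the task to which it leads.

\begin{claim}
However she lowers first tasks within $Z$, Builder can stay in $Z$ with at most one positive payment per phase.
\end{claim}
\begin{proof-of-claim}
After the first positive payment of a phase, and any lowering, the task is some $(G,r,\bot)\in Z$. Builder picks a minimal $r_*\le r$ with $(G,r_*,\bot)\in Z$. Until the bundle changes, she chooses types and kinds of replies as though the residue were $r_*$, keeping the imagined task in $Z$. The real task is at least as large and so is also in $Z$. This includes the reply that begins the next phase. A further positive payment with bundle $G$ would contradict the minimality of $r_*$.
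\end{proof-of-claim}

Thus a phase has at most two residues and at most $2(|\Sigma|+1)$ distinct tasks. By (O1), the box part changes at most $|\Sigma|$ times. It remains to bound the number of consecutive phases with the same box part in a contest without repetition. Number these phases $0,1,2,\dots$, and regard a residue as zero outside its domain.

A phase with bundle $G$ that follows one with bundle $F$ \emph{renews} each agent outside $D_{F\cap G}$. Each phase $i\ge1$ renews someone, because $F$ and $G$ differ in a formula with a nonempty coalition. Choose such an agent $b_i$, different from $b_{i-1}$ whenever $i\ge2$ and this is possible. At the start of phase $i\ge2$, Builder keeps the coordinates $b_{i-1}$ and $b_i$ of the residue. She lowers the others to a minimal vector for which the task is in $Z$. She does no other lowering.

Each kept coordinate was renewed in phase $i-1$ or $i$ and has not been lowered since. By the claim, it is zero or an amount minus at most two amounts. So it has at most $J=(k+1)^3$ possible values, where $k$ is the number of amounts in $\Sigma$. We count two kinds of phases $i\ge2$.

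\emph{Case I:} $b_i\ne b_{i-1}$. Since $|\mathcal A|\le3$, at most one coordinate is not kept, and minimality determines it. So the first task of the phase is determined by its request, the two agents, and their coordinates. Without repetition there are at most $9EJ^2$ such phases.

\emph{Case II:} $b_i=b_{i-1}$. Then phase $i$ renews nobody else. Along a run of consecutive phases of this kind, the other coordinates never increase. Two first tasks in the run with the same request and the same coordinate $b_i$ are therefore comparable. Both are minimal, so they are equal. Without repetition the run has at most $EJ$ phases.

These bounds give the required polynomial $N$.\hfill$\boxtimes$

\section{Lower Bounds}

Both complexity classes are closed under complement, so we may reduce to satisfiability.

\paragraph{Proof of Lemma~\ref{lower}.}
System $\Lo$ proves all theorems of S4 for $\Box$. Every non-theorem of S4 fails in a finite reflexive transitive Kripke model, and such a model is a finite perpetual game whose only action is $\epsilon$. So in each of the four classes the valid formulae whose only modality is $\Box$ form S4, which is PSPACE-hard~\cite{ladner}.

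Let $\mathcal A$ be infinite. It is EXPTIME-hard to decide whether a formula $\chi$ of basic modal logic, with modality $\blacksquare$, is true at all worlds of some nonempty Kripke model~\cite{cl}. For each subformula $\blacksquare\psi$ of $\chi$, take a new variable $p_\psi$ and two agents $a_{\psi,0},a_{\psi,1}$. Let $A_j$ be the set of all agents $a_{\psi,j}$. Let $h_0$ be a new variable and let $h_1=\neg h_0$. Obtain $\psi^*$ from $\psi$ by replacing each outermost subformula $\blacksquare\xi$ with $p_\xi$. Let $\Theta$ be the result of applying $\Box$ to the conjunction of $\chi^*$ and all formulae
$$h_j\wedge p_\psi\to[a_{\psi,j}]_0(h_j\vee\psi^*),\qquad h_j\wedge\neg p_\psi\to\neg[A_j]_0(h_j\vee\psi^*).$$

Suppose that $\Theta$ holds at a state of any game. Take the reachable positions as worlds. Let $v$ see $v'$ if $\xi^*$ holds at $v'$ whenever $p_\xi$ holds at $v$. Assume that $h_j\wedge\neg p_\psi$ holds at $v$. Let the agents $a_{\xi,j}$ with $p_\xi$ true at $v$ follow their witnessing strategies, and let the rest of $A_j$ play $\epsilon$. This costs $A_j$ nothing, so some resulting play ends at a position $v'$ where $h_j\vee\psi^*$ fails. Since $h_j$ fails there, $v$ sees $v'$. Thus $p_\psi$ holds at a world iff $\psi^*$ holds at all worlds it sees. By induction, each subformula $\psi$ is true in this Kripke model exactly where $\psi^*$ holds. Hence $\chi$ is true everywhere.

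Conversely, let $\chi$ be true throughout a Kripke model, which is finite without loss of generality by filtration. Take states $(v,j)$ for $j\in\{0,1\}$. At $(v,j)$, make $h_j$ true, evaluate the variables of $\chi$ as at $v$, and evaluate $p_\psi$ as $\blacksquare\psi$ at $v$. The actions are $\epsilon$ and $1$, and all costs are zero. The game may always stay where it is. It may also go from $(v,j)$ to $(v',1-j)$ if $v$ sees $v'$ and all of $A_{1-j}$ play $\epsilon$. From $(v,j)$, coalition $A_j$ cannot prevent a first change of state, but each of its members can prevent a second one by always playing $1$. So $\Theta$ holds in this finite perpetual game. The reduction therefore works for all four classes.\hfill$\boxtimes$

\paragraph{Proof of Lemma~\ref{four}.}
A \emph{countdown game} is a finite graph whose edges are labelled by positive integers, with an initial vertex and a positive integer target $T$. In each round, the first player picks a label of an edge leaving the current vertex, without letting the sum of the chosen labels exceed $T$. The second player then moves along an edge with that label. The first player wins iff the sum reaches $T$. With numbers in binary, deciding the winner is EXPTIME-complete~\cite{jls}.

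We pass through counter programs, a variant of consumption games~\cite{bckn}. A \emph{program} has counters indexed by $I=\{1,2,3\}$, a capacity $K$, and a finite set $Q$ of control states. A \emph{configuration} is a pair $(q,v)\in Q\times\{0,\dots,K\}^I$. Each control state carries one instruction, which determines the successors of $(q,v)$:
\begin{itemize}
\item $\mathrm{or}(Q')$ or $\mathrm{and}(Q')$, where $Q'\subseteq Q$: all $(q',v)$ with $q'\in Q'$;
\item $\mathrm{fill}(i,q')$: the pair $(q',v')$, where $v'$ is $v$ with counter $i$ set to $K$;
\item $\mathrm{pay}(i,c,q')$, where $c$ is a positive integer: the pair $(q',v-ce_i)$ if $v_i\ge c$, and none otherwise.
\end{itemize}
By inserting dummy or-states, we ensure that a pay-state never leads directly to a pay-state. A set of configurations is \emph{safe} if it contains all successors of each of its and-configurations and some successor of each of its other configurations.

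\begin{claim}
It is EXPTIME-hard to decide whether $(q_0,(K,K,K))$ belongs to a safe set, given a program with numbers in binary and a control state $q_0$.
\end{claim}
\begin{proof-of-claim}
Given a countdown game, let $N=2^m-1$ be the least number of this form that exceeds $T$ and all labels. Put $K=2N$. For $0\le d<N$, the routine $\mathrm{transfer}(i,j,d)$ fills counter $j$, pays $N-d$ from it, and then, for each $k<m$, makes an or-choice between paying $2^k$ from $i$ and paying $2^k$ from $j$. If $s$ is paid from $i$ in total, counter $j$ ends at
$$2N-(N-d)-(N-s)=s+d.$$
So it ends at no more than $v_i+d$, where $v_i$ is the initial value of counter $i$. Equality is attainable if $v_i\le N$.

The program first pays $K-T$ from counter 1 and $K$ from counter 2, and goes to the initial vertex. At a vertex it makes an or-choice. One option is to pay $T$ from counter 2 and stop in a state $\mathrm{and}(\varnothing)$. There is also one option for each outgoing label $d$: pay $d$ from counter 1, run $\mathrm{transfer}(2,3,d)$ and $\mathrm{transfer}(3,2,0)$, and make an and-choice of an edge labelled $d$.

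When the chosen labels have sum $\sigma$, counter 1 equals $T-\sigma$. Counter 2 is at most $\sigma$ and can be kept equal to $\sigma$. So the number of rounds is bounded, and stopping requires $\sigma=T$. Hence a safe set containing the initial configuration gives a winning strategy for the first player. Conversely, a winning strategy, combined with maximal transfers, gives such a safe set.
\end{proof-of-claim}

Given a program, use agents $0,1,2,3$, variables $p_1,p_2,p_3$, and a variable $q$ for each control state. For $J\subseteq I$, put $P_J=\bigwedge_{j\in J}p_j$ and
$$\langle J\rangle\chi=\neg[J]_{K+1,\dots,K+1}(P_J\wedge\neg\chi).$$
Define a formula $\beta_q$ according to the instruction of $q$:
$$
\begin{array}{ll}
\mathrm{or}(Q'):&\bigvee_{q'\in Q'}\langle I\rangle q',\\[2pt]
\mathrm{and}(Q'):&\bigwedge_{q'\in Q'}\langle I\rangle q',\\[2pt]
\mathrm{fill}(i,q'):&\langle I\setminus\{i\}\rangle(q'\wedge[i]_{K+1}p_i),\\[2pt]
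\mathrm{pay}(i,c,q'):&[0]_0(q\vee q')\wedge\neg[I\cup\{0\}]_x(P_I\wedge(q\vee q')).
\end{array}
$$
In the last line, $x(i)=c$ and $x(j)=K+1$ for $j\ne i$. Let
$$\Theta=q_0\wedge\bigwedge_{i\in I}[i]_{K+1}p_i\wedge\Box\bigwedge_{q\in Q}(q\wedge P_I\to\beta_q).$$
This formula is computable in polynomial time. The next two claims complete the reduction.

\begin{claim}
If $\Theta$ holds at a state of a perpetual game, then $(q_0,(K,K,K))$ belongs to a safe set.
\end{claim}
\begin{proof-of-claim}
Let $Z$ be the set of configurations $(q,v)$ such that $q\wedge\bigwedge_{i\in I}[i]_{v_i+1}p_i$ holds at some reachable position. It contains the initial configuration and is upward closed in $v$. Take $(q,v)\in Z$ and a corresponding position. Formula $\beta_q$ holds there.

Suppose that $\langle J\rangle\chi$ holds at this position. The joint strategy for the formulae $[j]_{v_j+1}p_j$, $j\in J$, maintains $P_J$ at cost at most $K+1$ to each member. So one of its plays reaches $\chi$. By Lemma~\ref{continuation}, these formulae still hold there. This provides the required successors for or-, and-, and fill-states.

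For $\mathrm{pay}(i,c,q')$ we use induction on $v_i$. The joint strategy for $[0]_0(q\vee q')$ and the three formulae $[j]_{v_j+1}p_j$ maintains $P_I\wedge(q\vee q')$. It respects $x$ for everyone other than $i$. By $\beta_q$, one of its plays costs $i$ more than $c$. Hence $c<v_i+1$, that is, $c\le v_i$. The game is perpetual, so this play ends at a position. By Lemma~\ref{continuation}, either $(q',v-ce_i)\in Z$ or $(q,v-ce_i)\in Z$. In the second case, $(q',v-2ce_i)\in Z$ by the induction hypothesis. Then $(q',v-ce_i)\in Z$ by upward closure.
\end{proof-of-claim}

\begin{claim}
If $(q_0,(K,K,K))$ belongs to a safe set $Z$, then $\Theta$ holds at a state of a perpetual game.
\end{claim}
\begin{proof-of-claim}
For $(q,v)\in Z$ and $n\in\mathbb N$, take a state $(q,v,n)$ where exactly $q,p_1,p_2,p_3$ are true. For $q\in Q$ and $J\subsetneq I$, take a sink $(q,J)$ where exactly $q$ and the variables $p_j$, $j\in J$, are true. The actions are $\epsilon$ and $1$. Put $J_q=I\setminus\{i\}$ if $q$ fills counter $i$, and $J_q=I$ otherwise. The transitions from $(q,v,n)$ are as follows, with all unmentioned costs zero.
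\begin{enumerate}
\item If the set $B$ of members of $J_q$ who play $\epsilon$ is nonempty, the game goes to the sink $(q,I\setminus B)$.
\item Otherwise, if $q$ carries $\mathrm{pay}(i,c,q')$, the game goes to $(q',v-ce_i,n+1)$ at cost $\gamma^{-n}(c+2^{-n-1})$ to $i$.
\item In the remaining case, the game may go to $(q,v,n+1)$. If all agents in $\{0,1,2,3\}\setminus J_q$ play $\epsilon$, it may also go to $(q',v',n+1)$ for any successor $(q',v')\in Z$ of $(q,v)$.
\end{enumerate}
Consider state $(q,v,n)$ at time $n$. If agent $i\in I$ always plays $1$, then $p_i$ stays true and counter $i$ is never filled. She pays at most $v_i+\sum_k2^{-k-1}$. Hence $[i]_{v_i+1}p_i$ holds.

If $q$ is not a pay-state, coalition $J_q$ cannot both keep $P_{J_q}$ true and prevent a step to any given successor in $Z$. Since $Z$ is safe, $\beta_q$ holds.

If $q$ carries $\mathrm{pay}(i,c,q')$, then $q'$ is not a pay-state, so agent $0$ maintains $q\vee q'$ for free by always playing $1$. Also, every first step either falsifies $P_I$ or costs $i$ more than $c$. So $\beta_q$ holds again.

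Finally, $P_I$ fails in all sinks. Therefore $\Theta$ holds at $(q_0,(K,K,K),0)$.
\end{proof-of-claim}

This completes the proof of Lemma~\ref{four}.\hfill$\boxtimes$

\end{document}
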